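\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\T}{^{\top}}

\title{\bf The exact minimax risk for piecewise polynomial multiplicative frontiers with Matsuoka efficiency, and the loss of the oracle property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Matsuoka, Pumi, Torrent and Valk use backfitting to estimate a multiplicative production frontier whose efficiency has the Matsuoka law. At resolution $h$, each factor then has variance of order $(nh)^{-1}$, with a constant free of the number of inputs. We determine how far this stochastic error can be reduced. Suppose that a fixed number $m$ of inputs are independent and uniform, and that the log-factors are bounded piecewise polynomials of fixed degree on intervals of length $h$, where $h\to0$ and $nh/\ln(1/h)\to\infty$. If the efficiency parameter $p$ is known, the minimax integrated squared error of each log-factor is $(c_m+o(1))(\kappa nh)^{-4/3}$, where $\kappa=2p^{3/2}/\sqrt\pi$ and $c_m$ is given by a recursion on a Poisson tree. We prove that $c_m>c_1$ for every $m\ge2$. Thus, already with two inputs, a factor cannot be estimated as accurately as when the other one is known. If $p$ is unknown in a compact set, the optimal total loss is still attained in probability. The proof compares the degrees of freedom of the sample with those of the tree.
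\end{abstract}

\section{Introduction}

A deterministic frontier model attributes every shortfall in output to inefficiency. The frontier can then be learned from the average firm, by regression, or from the few firms that operate close to it. Matsuoka et al.\ (2023) take the first route. Their frontier is a product of one factor per input, and their log-inefficiency is Gamma with shape $3/2$. After taking logarithms they fit an additive regression. In their Theorem 3.4, each component has the asymptotic variance of a univariate smoother, of order $(nh)^{-1}$ at bandwidth $h$.

For regular errors, it is a general principle that an additive component can be estimated as well as if the others were known. This \emph{oracle property} holds for local linear smooth backfitting (Mammen et al., 1999) and extends to exact minimax constants (Horowitz et al., 2006; Gregory et al., 2021). The Gamma law with shape $3/2$ is not regular, since its Fisher information for location is infinite. With one input, methods based on extreme observations reduce the squared stochastic error to order $(nh)^{-4/3}$ (Hall and Van Keilegom, 2009; Jirak et al., 2014). Selk et al.\ (2020) give rates for several inputs without additive structure.

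Exact risks are known in two other settings. For nonregular models of fixed dimension they are attained by Bayes estimators (Ibragimov and Has'minskii, 1981, Chapters V and VI; Hirano and Porter, 2003; Chernozhukov and Hong, 2004). For dense random designs of growing dimension, Bayes risks reduce to a scalar Gaussian problem (Barbier et al., 2019). Neither theory covers a multiplicative frontier with two inputs. There, each piece of the first factor is located by a handful of nearly efficient firms. Their outputs involve pieces of the second factor that are just as uncertain, which are located by other firms, and so on.

\medskip
\noindent\textbf{Contributions.}
We solve this problem for a fixed number of independent uniform inputs and piecewise polynomial log-factors. This class has no approximation bias, so it isolates the stochastic error at a given resolution. First, for known $p$, we prove a lower bound for all estimators and attain it, constant included. Second, we show that the constant is strictly larger with two or more inputs than with one, so the componentwise oracle property fails at the optimal accuracy. Third, we show that a moment estimator of $p$ suffices to attain the optimal total loss in probability.

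Our tree is a marked version of the one used for the random assignment problem (M\'ezard and Parisi, 1985; Aldous, 2001). Bounding a risk by revealing the parameters on a distant boundary is also a known device, and the difficulty is to show that the boundary is irrelevant (Mossel et al., 2016; Abbe et al., 2021). We do this by counting degrees of freedom. The count is modeled on Foster's theorem on effective resistances and its counterpart for wired spanning forests (see Lyons and Peres, 2016), and it resembles the area theorem of coding theory (M\'easson et al., 2008). It works here because, for a density with a power-law edge, the leverage of a firm is an entropy and hence strictly concave.

Section \ref{model} describes the model and the tree. Section \ref{est} gives the estimator and the theorems, and Section \ref{conc} discusses their scope. The proofs are in Appendices A and B.

\section{Production Frontier Model}\label{model}

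We observe independent firms with outputs $Y_i=f(X_i)R_i$, $i\le n$, where $X_i\in[0,1]^m$ and $f(x)=\prod_jf_j(x_j)$. The efficiency $R_i$ is independent of $X_i$ and has the Matsuoka law $M(p)$. That is, $\xi_i=-\ln R_i$ has density $\kappa u_+^{1/2}e^{-pu}$, with $\kappa=2p^{3/2}/\sqrt\pi$. Writing $Z_i=-\ln Y_i$ and $g=-\ln f$, we have
\[
Z_i=g(X_i)+\xi_i,\qquad g(x)=g_0+\sum_{j=1}^mg_j(x_j),\qquad\int_0^1g_j=0 .
\]
The regression function of Matsuoka et al.\ is $g+3/(2p)$.

Fix an integer $k\ge1$ and $L>0$, and cut $[0,1]$ into $K$ intervals of length $h=1/K$. Let $\G_K$ consist of the functions $g$ such that $|g_0|\le L$, $\|g_j\|_\infty\le L$, and each $g_j$ is a polynomial of degree less than $k$ on each interval. The case $k=1$ is an $m$-way fixed effects model. The case $k=2$ is the analogue of local linear fitting. We write $\|\cdot\|$ for the $L^2$ norm.

\subsection{The efficiency near the frontier}

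In each interval, the smallest inefficiencies have the order of
\[
\sigma=\Big(\frac K{\kappa n}\Big)^{2/3}.
\]
A \emph{node} is a pair formed by an input and one of its $K$ intervals. A point $x$ touches $m$ nodes $v_1,\dots,v_m$, at relative positions $u_1,\dots,u_m\in[0,1]$. Let $\phi:[0,1]\to\R^k$ list the orthonormal polynomials of degree less than $k$. Every $g\in\G_K$ equals $\sigma w_\theta$ for some $\theta\in\R^{mkK}$, where
\[
w_\theta(x)=\sum_{j=1}^m\phi(u_j)\T\theta_{v_j}.
\]
If the inputs are uniform and the sample size is Poisson with mean $n$, the rescaled sample $\D=\{(X_i,Z_i/\sigma)\}$ is a Poisson process with intensity
\begin{equation}\label{poi}
K\,q_\delta\big(z-w_\theta(x)\big)\,dx\,dz,\qquad q_\delta(u)=u_+^{1/2}e^{-\delta u},\qquad\delta=p\sigma .
\end{equation}

\subsection{The limiting tree}

Fix $\gamma>0$ and let $\vartheta\sim N(0,\gamma^{-1}I_k)$. We define observations $O^t$ on $\vartheta$ recursively, starting from $O^0=\vartheta$. Take a Poisson process $(\zeta_a)$ with intensity $q_0(u)\,du$. Attach to each point, independently, a uniform $U_a\in[0,1]^m$ and independent copies $(\vartheta_{aj},O^t_{aj})$, $2\le j\le m$, of $(\vartheta,O^t)$. All of these are independent of $\vartheta$. Put
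\begin{equation}\label{tree}
\begin{split}
z_a&=\phi(U_{a1})\T\vartheta+\sum_{j=2}^m\phi(U_{aj})\T\vartheta_{aj}+\zeta_a,\\
O^{t+1}&=\big\{(z_a,U_a,O^t_{a2},\dots,O^t_{am})\big\}_a,
\end{split}
\end{equation}
where the collection is unordered. Thus $O^t$ shows $t$ generations of firms around a node, together with the true coefficients at depth $t$. Define
\begin{equation}\label{cm}
V_t(\gamma)=\E\big|\vartheta-\E(\vartheta\mid O^t)\big|^2,\qquad c_m=\sup_{t\ge0,\ \gamma>0}V_t(\gamma).
\end{equation}
The constant $c_m$ depends only on $m$ and $k$.

The observation $O^{t+1}$ can be generated from $O^t$ by a Markov kernel. This is clear for $t=0$, and applying the kernel to each mark in \eqref{tree} gives the induction step. Hence the posteriors of $\vartheta$ given $O^t$ can be realized as a reverse martingale, and $V_t(\gamma)$ increases to a limit $V(\gamma)$.

\section{Optimal two-step estimation}\label{est}

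We reverse the two steps of Matsuoka et al., estimating $p$ first and the frontier second.

\subsection{Step 1: estimation of the parameter $p$}

If $p$ is known, skip this step and set $n_1=0$. Otherwise regress $Z_i$ on the linear span of $\G_K$ by least squares, using $n_1$ firms. With $r$ the rank of the design and $\mathrm{RSS}$ the residual sum of squares, set
\[
\hat p=\sqrt{3(n_1-r)/(2\,\mathrm{RSS})}.
\]
This is their moment estimator, corrected for degrees of freedom.

\subsection{Step 2: estimation of the frontier}

Let $n_2=n-n_1$. Keep a Poisson number of the remaining firms, with mean $n_2-n_2^{2/3}$, and return $\hat g=0$ if too few are available. Use this mean in place of $n$ to form \eqref{poi}, and use $\hat p$ in place of $p$ if necessary.

Put $\tau=n^3$, draw $\eta\sim N(0,\tau^2I)$ and add $w_\eta(X_i)$ to each rescaled response. From the shifted data, compute the posterior mean $\hat w$ of $w_\theta$ under the prior $N(0,\tau^2I)$. Let $\hat g$ be $\sigma(\hat w-w_\eta)$ truncated at $\pm((m+1)L+1)$, and let $\hat f=e^{-\hat g}$. Finally, $\hat g_j$ is the orthogonal projection of $\hat g$ on the centered functions of $x_j$.

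This is a randomized version of the estimator of Pitman (1939). It requires the mean of a log-concave density.

\subsection{Asymptotic theory}

The theorems are proved under the following conditions.
\begin{itemize}
\item[\textbf{A1.}] $X_i$ is uniform on $[0,1]^m$ and independent of $R_i\sim M(p)$.
\item[\textbf{A2.}] $m$, $k$ and $L$ are fixed, $K\to\infty$, and $K\ln K=o(n)$.
\end{itemize}

\begin{thm}\label{main}
Suppose that \textbf{A1}--\textbf{A2} hold and that $p$ is fixed and known. Then $0<c_m<\infty$ and, for each $j\in\{1,\dots,m\}$,
\begin{align*}
\inf_{\tilde g}\sup_{g\in\G_K}\E\|\tilde g-g\|^2&=\big(mc_m+o(1)\big)\Big(\frac K{\kappa n}\Big)^{4/3},\\
\inf_{\tilde g_j}\sup_{g\in\G_K}\E\|\tilde g_j-g_j\|^2&=\big(c_m+o(1)\big)\Big(\frac K{\kappa n}\Big)^{4/3}.
\end{align*}
The infima are over all estimators, and $\hat g$ and $\hat g_j$ attain them asymptotically.
\end{thm}

For comparison, least squares has average variance $3r/(2p^2n)$ at the design points, which is about $3kK/(2p^2n)$ per input. The possible gain is therefore a factor of order $(nh)^{1/3}$ in squared error, and no more.

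The lower bound also applies to individual frontiers. Suppose that an estimator reproduces the span of $\G_K$, in the sense that adding such a function to the responses adds it to the estimate. Its risk is then constant on $\G_K$, so it obeys the bound at every $g\in\G_K$. For $k\ge2$ and inputs on a logarithmic scale, this includes Cobb--Douglas frontiers.

If all components other than $g_j$ are known, we are in the case $m=1$ and the constant is $c_1$. The next result shows that this knowledge matters.

\begin{thm}\label{oracle}
For every $k\ge1$, we have $c_1<c_2\le c_3\le\cdots$. Moreover, $c_m\ge c\,k^{4/3}m^{1/3}$ for a universal $c>0$.
\end{thm}

With two inputs, knowing one factor is thus worth multiplying the sample size by $(c_2/c_1)^{3/4}>1$. In contrast, knowing $p$ does not affect the limit of the loss.

\begin{thm}\label{adapt}
Suppose that \textbf{A1}--\textbf{A2} hold and that $p$ is only known to lie in a compact subset of $(0,\infty)$. If $n_1/n\to0$ slowly enough, then
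\[
\Big(\frac{\kappa n}K\Big)^{4/3}\|\hat g-g\|^2\longrightarrow mc_m
\]
in probability, uniformly in $p$ and in $g\in\G_K$.
\end{thm}

The proofs use one functional. For a law $\mu$ on $\R$, let $Q_\delta(z)=\int q_\delta(z-w)\mu(dw)$ and
\begin{equation}\label{Lam}
\Lambda_\delta(\mu)=\int_{\{Q_\delta>0\}}\frac1{4Q_\delta(z)}\iint_{w,w'<z}\frac{(w-w')^2\,q_\delta(z-w)\,q_\delta(z-w')}{(z-w)(z-w')}\,\mu(dw)\mu(dw')\,dz .
\end{equation}
We write $\Lambda=\Lambda_0$ and $Q=Q_0$, or $Q_\mu$ when the law must be specified. Up to normalization, $\Lambda_\delta(\mu)$ is the expected leverage of a new firm when $\mu$ is the posterior of the frontier at its inputs.

Leverages add up to at most the number of coefficients, so $\E\Lambda_\delta\le mk$ in the sample. The tree is at least as informative as the sample, yet the same count gives $\E\Lambda\ge mk$ on the tree, in the limit. Since $\Lambda$ is strictly concave, any information that changes the posterior lowers $\E\Lambda$. The two posteriors must therefore agree asymptotically.

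\section{Conclusion and discussion}\label{conc}

For piecewise polynomial log-factors and independent uniform inputs, the squared stochastic error of a factor can be reduced from order $(nh)^{-1}$ to exactly $c_m(\kappa nh)^{-4/3}$, asymptotically. At that accuracy the factors interfere with each other. Backfitting does not reveal this because, for an estimator based on means, the errors in the other factors are negligible next to the spread of the inefficiency. For an optimal estimator they are as large as the inefficiencies of the firms on which it relies.

We have no closed form for $c_m$, although each $V_t(\gamma)$ is a lower bound that can be approximated by simulation. The exact constant over a H\"older ball, where bias also enters, is not determined here, and neither is the constant for dependent inputs.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
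Abbe, E., Cornacchia, E., Gu, Y. and Polyanskiy, Y. (2021). Stochastic block model entropy and broadcasting on trees with survey. \emph{Proc.\ COLT}, PMLR 134.

Aldous, D. (2001). The $\zeta(2)$ limit in the random assignment problem. \emph{Random Structures Algorithms} 18, 381--418.

Barbier, J., Krzakala, F., Macris, N., Miolane, L. and Zdeborov\'a, L. (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. \emph{PNAS} 116, 5451--5460.

Chernozhukov, V. and Hong, H. (2004). Likelihood estimation and inference in a class of nonregular econometric models. \emph{Econometrica} 72, 1445--1480.

Gregory, K., Mammen, E. and Wahl, M. (2021). Statistical inference in sparse high-dimensional additive models. \emph{Ann.\ Statist.} 49, 1514--1536.

Hall, P. and Van Keilegom, I. (2009). Nonparametric ``regression'' when errors are positioned at end-points. \emph{Bernoulli} 15, 614--633.

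Hirano, K. and Porter, J. (2003). Asymptotic efficiency in parametric structural models with parameter-dependent support. \emph{Econometrica} 71, 1307--1338.

Horowitz, J., Klemel\"a, J. and Mammen, E. (2006). Optimal estimation in additive regression models. \emph{Bernoulli} 12, 271--298.

Ibragimov, I. and Has'minskii, R. (1981). \emph{Statistical Estimation: Asymptotic Theory}. Springer.

Jirak, M., Meister, A. and Rei\ss, M. (2014). Adaptive function estimation in nonparametric regression with one-sided errors. \emph{Ann.\ Statist.} 42, 1970--2002.

Last, G. and Penrose, M. (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.

Lov\'asz, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} 30, 307--358.

Lyons, R. and Peres, Y. (2016). \emph{Probability on Trees and Networks}. Cambridge University Press.

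Mammen, E., Linton, O. and Nielsen, J. (1999). The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. \emph{Ann.\ Statist.} 27, 1443--1490.

Matsuoka, D. H., Pumi, G., Torrent, H. S. and Valk, M. (2023). A two-step approach to production frontier estimation and the Matsuoka's distribution. arXiv:2311.06086.

M\'easson, C., Montanari, A. and Urbanke, R. (2008). Maxwell construction: the hidden bridge between iterative and maximum a posteriori decoding. \emph{IEEE Trans.\ Inform.\ Theory} 54, 5277--5307.

M\'ezard, M. and Parisi, G. (1985). Replicas and optimization. \emph{J.\ Physique Lett.} 46, L771--L778.

Mossel, E., Neeman, J. and Sly, A. (2016). Belief propagation, robust reconstruction and optimal recovery of block models. \emph{Ann.\ Appl.\ Probab.} 26, 2211--2256.

Pitman, E. J. G. (1939). The estimation of the location and scale parameters of a continuous population of any given form. \emph{Biometrika} 30, 391--421.

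Selk, L., Tillier, C. and Marigliano, O. (2020). Multivariate boundary regression models. arXiv:2004.09881.\par}

\section*{Appendix A. Proofs}
\renewcommand{\thelemma}{A.\arabic{lemma}}

The letters $c,C$ denote positive constants free of $n$, $K$, $\delta$ and $\tau$. Let $\mathcal P$ be the space of laws on $\R$ with finite fourth moment, with the Wasserstein metric of order four. The properties of $\Lambda$ are collected in Lemma \ref{lev} of Appendix B, whose proof does not use the lemmas below. We also use two standard tools.

\emph{Mecke's formula} (Last and Penrose, 2017, Chapter 4). If $\Pi$ is a Poisson process with intensity $\nu$, then $\E\sum_{y\in\Pi}H(y,\Pi\setminus y)=\int\E H(y,\Pi)\,\nu(dy)$ for nonnegative or integrable $H$.

\emph{Log-concavity} (see Lov\'asz and Vempala, 2007, Section 5). Linear images and weak limits of log-concave laws are log-concave, point masses included. A centered log-concave law on $\R$ with standard deviation $s>0$ has a density that is at most $1/s$, and at least $b_0/s$ on $[-b_0s,b_0s]$, where $b_0\in(0,1)$ is universal. Its $r$th absolute moment is at most $C_rs^r$.

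Until the proof of Theorem \ref{main} we work in the Poisson model \eqref{poi}. Under a prior $N(0,\tau^2I)$, let $\mu_x$ be the posterior law of $w_\theta(x)$, with mean $\hat w(x)$ and standard deviation $s(x)$. This law is log-concave because $q_\delta$ is.

\begin{lemma}\label{count}
For all $K$, $\delta>0$ and $\tau>0$, we have $\int\E\Lambda_\delta(\mu_x)\,dx\le mk$. If the intensity \eqref{poi} is divided by $7$, the bound is $7mk$.
\end{lemma}

\begin{proof}
Condition on the design and put $\zeta_i=z_i-w_\theta(X_i)$. The joint density of $\theta$ and the responses is absolutely continuous in each coordinate of $\theta$, with logarithmic gradient
\[
S=-\frac\theta{\tau^2}-\sum_i\Big(\frac1{2\zeta_i}-\delta\Big)\nabla_\theta w_\theta(X_i).
\]
Let $\hat\theta$ be the posterior mean. Since $1/\zeta_i\in L^{5/4}$ and $\theta-\hat\theta$ has all moments, integration by parts gives $\E[(\theta-\hat\theta)\T S]=-mkK$. The terms containing $\delta$ have conditional mean zero given the data. Therefore
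\begin{equation}\label{df}
mkK=\frac{\E|\theta-\hat\theta|^2}{\tau^2}+\E\sum_i\frac{w_\theta(X_i)-\hat w(X_i)}{2\zeta_i}.
\end{equation}
Let $\zeta_i'$ be the residual under an independent draw from the posterior. By symmetry, the conditional mean of the $i$th summand is
\[
\E\Big[\frac{\zeta_i'-\zeta_i}{2\zeta_i}\,\Big|\,\D\Big]=\E\Big[\frac{(\zeta_i-\zeta_i')^2}{4\zeta_i\zeta_i'}\,\Big|\,\D\Big].
\]
Adding a point $(x,z)$ to $\D$ changes $\mu_x(dw)$ into $q_\delta(z-w)\mu_x(dw)/Q_\delta(z)$, and the conditional mean of the intensity given $\D$ is $KQ_\delta(z)$. By Mecke's formula given $\theta$, the last term of \eqref{df} equals $K\int\E\Lambda_\delta(\mu_x)\,dx$. For the reduced intensity, this factor $K$ becomes $K/7$.
\end{proof}

\begin{lemma}\label{tail}
For all $x$, $\tau$ and $0<y\le1/\delta$, we have $P(s(x)>y)\le Cy^{-6}$.
\end{lemma}

\begin{proof}
First take the intensity divided by $7$. Lemmas \ref{count} and \ref{lev}(iv) give $\int P(s(x)>y)\,dx\le Cy^{-3/2}$ for $y\le1/\delta$. On each of the $K^m$ cubes, $s^2$ is a polynomial of bounded degree in $u$, and its law is the same for all cubes. The absolute value of such a polynomial exceeds a fixed fraction of its maximum on at least half of the cube. Hence $P(s(x)>y)\le Cy^{-3/2}$ for every $x$, and
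\begin{equation}\label{weak}
P\big(|w_\theta(x)-\hat w(x)|>y\big)\le\E\min\{s(x)^2/y^2,1\}\le Cy^{-3/2}.
\end{equation}

Now split the full process at random into seven parts. In each part, shift the responses by $w_\eta$ with a fresh $\eta\sim N(0,\tau_1^2I)$, take the posterior mean for the prior $N(0,\tau_1^2I)$, and subtract $w_\eta(x)$. Given $\theta$, the seven errors are independent. Each satisfies \eqref{weak} up to an additive term $|\theta|/\tau_1$, which bounds the total variation between $N(\theta,\tau_1^2I)$ and $N(0,\tau_1^2I)$.

The median of the seven estimates errs by more than $y/4$ only if four of them do. For $\tau_1$ large enough, this has probability at most $Cy^{-6}$. On the other hand, on the event $\{s(x)>y\}$ the full posterior density is below $1/y$. There, any estimator errs by more than $y/4$ with conditional probability at least $1/2$.
\end{proof}

For a set $S$ of nodes, let $\D_{-S}$ be the part of the sample that touches no node of $S$. The next lemma says that, for finitely many nodes, independent trees are at least as informative as the sample.

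\begin{lemma}\label{sim}
Take the prior $N(0,\gamma^{-1}I)$ with $\gamma$ fixed, fix $t$, and let $K\to\infty$ and $\delta\to0$. Let $B$ and $S$ be disjoint sets of nodes of bounded size, and let $(\theta_v,O_v^t)$, $v\in B$, be independent copies of $(\vartheta,O^t)$. There is a randomized function $\D'$ of $(O^t_v)_{v\in B}$ such that the total variation between the laws of $(\theta_B,\D')$ and $(\theta_B,\D_{-S})$ tends to zero.
\end{lemma}

\begin{proof}
By symmetry, the statement is uniform in the choice of $B$ and $S$. For $t=0$, draw the other coefficients from the prior and generate the sample. Assume the claim for $t$ and all set sizes, and fix $A>0$. Split $\D_{-S}$ into three parts, which are independent given $\theta$:
\begin{itemize}
\item the sample $\D_{-(S\cup B)}$;
\item the set $\mathcal N$ of firms with $z\le A$ that touch exactly one node of $B$;
\item the remainder $\mathcal F$.
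\end{itemize}

\emph{The remainder.} Uniformly in $\delta$, we have $|(\sqrt{q_\delta})'(u)|\le Cu^{-3/4}$ for $u>0$. Thus the integral of $(\sqrt{q_\delta(z-w)}-\sqrt{q_\delta(z)})^2$ is at most $C|w|^{3/2}$ over $\R$, and at most $Cw^2A^{-1/2}$ over $z>A$. The points $x$ that touch $B$ have measure $O(K^{-1})$, and those that touch two of its nodes have measure $O(K^{-2})$.

The squared total variation between Poisson processes with intensities $\nu$ and $\nu'$ is at most $\int(\sqrt\nu-\sqrt{\nu'})^2$. We may therefore replace $\mathcal F$ by an independent process generated under $\theta=0$, at a cost of $C(A^{-1/2}+K^{-1})^{1/2}$.

\emph{The near firms.} A firm in $\mathcal N$ is described by its node in $B$, its other $m-1$ nodes, which we call neighbors, and $(u,z)$. With $\pi$ the prior density, the law $P$ of $(\theta,\mathcal N)$ has density
\[
\pi(\theta)\,e^{-M_K(\theta)}\prod_{i\in\mathcal N}K^{1-m}q_\delta\big(z_i-w_\theta(x_i)\big),
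\]
where $M_K(\theta)$ is the total intensity of $\mathcal N$.

Define a second law $P'$ as follows. Draw $\theta_B$. For each $v\in B$, draw the points of \eqref{tree} with root $\theta_v$ and $z_a\le A$, together with their hidden vectors $\vartheta_{aj}$. Their expected number is a finite function $M(\theta_v)$. Assign the hidden vectors to distinct, uniformly chosen nodes of the appropriate inputs outside $S\cup B$. Draw all other coefficients from the prior.

On configurations of bounded size with distinct neighbors, $P'$ has density
\[
(1+o(1))\,\pi(\theta)\,e^{-\sum_{v\in B}M(\theta_v)}\prod_{i\in\mathcal N}K^{1-m}q_0\big(z_i-w_\theta(x_i)\big).
\]
The quantity $M_K(\theta)$ is a sum over $v\in B$ of averages over all possible neighbors. Under $P'$, all but a tight number of the coefficients are independent draws from the prior. The law of large numbers and $\delta\to0$ thus give $M_K(\theta)-\sum_{v\in B}M(\theta_v)\to0$ in $P'$-probability. The ratio of the two densities tends to one in $P'$-probability, so the total variation between $P$ and $P'$ tends to zero.

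\emph{The rest of the sample.} Under $P'$, let $B'$ be the set of neighbors. Given $\theta_B$, $\mathcal N$ and $\theta_{B'}$, the part $\D_{-(S\cup B)}$ has its original conditional law given $\theta_{B'}$. By the induction hypothesis, it can be simulated from $(O_v^t)_{v\in B'}$. The conditional total variation error is a bounded function of $\theta_{B'}$ whose prior mean tends to zero.

Given the numbers of points and the labels, the law of $\theta_{B'}$ under $P'$ is free of $K$ and absolutely continuous with respect to the prior. The numbers of points are tight. Hence the error also tends to zero in mean under $P'$.

The simulated sample uses only the points of $(O_v^{t+1})_{v\in B}$ with $z_a\le A$, and independent randomization. Letting $A\to\infty$ slowly completes the induction.
\end{proof}

Take independent copies $(\vartheta_j,O^t_j)$, $j\le m$, and an independent uniform $U\in[0,1]^m$. Let $\mu_{t,\gamma}$ be the conditional law of $\sum_j\phi(U_j)\T\vartheta_j$ given $U,O_1^t,\dots,O_m^t$. By orthonormality, $\E\var(\mu_{t,\gamma})=mV_t(\gamma)$.

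\begin{lemma}\label{treecount}
For every $\gamma>0$, we have $\lim_{t\to\infty}\E\Lambda(\mu_{t,\gamma})\ge m\,(k-\gamma V(\gamma))$.
\end{lemma}

\begin{proof}
Let $O$ be the restriction of $O^{t+1}$ to $z\le A$, and let $\hat\vartheta(O)=\E(\vartheta\mid O)$. Write $\omega=(U,O_2^t,\dots,O_m^t)$ for a mark, $P_\omega$ for its law, and $\rho$ for the conditional law of $\sum_{j\ge2}\phi(U_j)\T\vartheta_j$ given $\omega$. Given $\vartheta$, the process $O$ is Poisson with finite intensity
\[
Q_\rho\big(z-\phi(U_1)\T\vartheta\big)\,dz\,P_\omega(d\omega),\qquad z\le A.
\]
This intensity is continuously differentiable in $\vartheta$ as an $L^1$-valued map, with a derivative of polynomial growth.

Let $G$ be a bounded $\R^k$-valued function of $O$, and put $\Delta G=G(O\cup\{(z,\omega)\})-G(O)$. Differentiate the Poisson series for $\E(G\mid\vartheta)$ term by term and use Gaussian integration by parts. This gives
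\begin{equation}\label{stein}
\gamma\E[\vartheta\T G]=-\E\int_{-\infty}^A\phi(U_1)\T\Delta G\;Q_\rho'\big(z-\phi(U_1)\T\vartheta\big)\,dz
=-\E\int_{-\infty}^A\phi(U_1)\T\Delta G\;dQ(z).
\end{equation}
Here $\omega$ is independent of $(\vartheta,O)$, and the second equality comes from conditioning on $(O,\omega)$. Given $(O,\omega)$, the variables $W_1=\phi(U_1)\T\vartheta$ and $W_j=\phi(U_j)\T\vartheta_j$, $j\ge2$, are independent, and $Q$ corresponds to their sum $W$.

By Bayes' formula,
\[
\Delta\hat\vartheta=\E\big[(\vartheta-\hat\vartheta)(z-W)_+^{1/2}\mid O,\omega\big]/Q(z).
\]
Hence $-\phi(U_1)\T\Delta\hat\vartheta=d_1(z)\ge0$, in the notation of Appendix B. The Cauchy--Schwarz inequality gives $|\Delta\hat\vartheta|\le(H/Q(z))^{1/2}$ for $z\le A$, where $H=\E[|\vartheta-\hat\vartheta|^2(A-W)_+^{1/2}\mid O,\omega]$. The integral of this bound against $dQ$ is $2(HQ(A))^{1/2}$, which has finite mean.

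We may therefore take for $G$ the projection of $\hat\vartheta$ on a ball, and let the radius grow in \eqref{stein}. Since $\E[\vartheta\T\hat\vartheta]=k/\gamma-\E|\vartheta-\hat\vartheta|^2$, dominated convergence gives
\[
k-\gamma\E|\vartheta-\hat\vartheta|^2=\E\int_{-\infty}^Ad_1\,dQ\le\E\Lambda^{(1)}.
\]

Let $A\to\infty$ and then $t\to\infty$. By the martingale and reverse martingale theorems, the $m$ conditional laws converge almost surely in $\mathcal P$. Their limits are independent and identically distributed. Lemma \ref{lev}(i) supplies continuity and uniform integrability. In the limit, symmetry gives $\E\Lambda^{(1)}=\E\Lambda/m$, which proves the claim.
\end{proof}

\begin{lemma}\label{flat}
Let $K\to\infty$, $\delta\to0$ and $\tau\to\infty$. Then $c_m<\infty$ and
\[
\int\E\min\{s(x)^2,\delta^{-2}\}\,dx\longrightarrow mc_m.
\]
Moreover, there is a random log-concave law $\mu_*$ with $\E\Lambda(\mu_*)=mk$ and $\E\var(\mu_*)=mc_m$. There are also $t_l\ge1$ and $\gamma_l\to0$ such that $V_{t_l}(\gamma_l)\to c_m$ and $\mu_{t_l,\gamma_l}$, after centering, converges in distribution to $\mu_*$.
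\end{lemma}

\begin{proof}
Let $X$ be uniform and independent of everything else. Put $e=w_\theta(X)-\hat w(X)$, and let $\mu$ be the law of $e$ given $(\D,X)$. By Lemma \ref{tail} and log-concavity, $\mu$ is tight in $\mathcal P$. Consider any subsequence along which it converges in distribution, to $\mu_*$ say.

The law $\mu_*$ is log-concave, and Lemma \ref{tail} gives $\E\int|w|^5d\mu_*<\infty$. The same lemma gives uniform integrability, so $\E\min\{s(X)^2,\delta^{-2}\}\to\E\var(\mu_*)$. Lemmas \ref{count} and \ref{lev}(iii), with Fatou's lemma, give
\begin{equation}\label{upper}
\E\Lambda(\mu_*)\le mk.
\end{equation}

\emph{Coupling with the tree.} Fix $t$ and $\gamma$. Write $\theta=\theta'+\theta''$, with independent Gaussian summands of coordinate variances $\gamma^{-1}$ and $\tau^2-\gamma^{-1}$. The sample is obtained from a sample generated under $\theta'$ by adding $w_{\theta''}$ to its responses. Replace the sample under $\theta'$ by its simulation from Lemma \ref{sim}, with $B$ the nodes of $X$ and $S$ empty. Compute $\tilde e$ and $\tilde\mu$ by the same formulas as $e$ and $\mu$. The laws of $(\tilde e,\tilde\mu)$ and $(e,\mu)$ differ by $o(1)$ in total variation.

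Let $\lambda$ be the law of $\tilde e$ given $X$, $\theta''$, the trees and the simulated sample. It is a translate of a copy of $\mu_{t,\gamma}$, and the translation is tight because $\tilde e$ is. For bounded continuous $\psi$ on $\R$ and $\Psi$ on $\mathcal P$,
\[
\E\Big[\Psi(\tilde\mu)\int\psi\,d\lambda\Big]=\E[\Psi(\tilde\mu)\psi(\tilde e)]=\E\Big[\Psi(\mu)\int\psi\,d\mu\Big]+o(1).
\]
Passing to a further subsequence, we obtain a pair $(\mu_*,\lambda_{t,\gamma})$ in which $\lambda_{t,\gamma}$ is a random translate of a copy of $\mu_{t,\gamma}$ and
\begin{equation}\label{mart}
\E(\lambda_{t,\gamma}\mid\mu_*)=\mu_* .
\end{equation}
In particular $mV_t(\gamma)\le\E\var(\mu_*)$ for all $t$ and $\gamma$. Thus $mc_m\le\E\var(\mu_*)<\infty$.

\emph{Equality.} Let $\gamma_l\to0$. Since $V(\gamma_l)\le c_m$, Lemma \ref{treecount} provides $t_l\ge1$ such that $\lambda_l=\lambda_{t_l,\gamma_l}$ satisfies $\E\Lambda(\lambda_l)\ge mk-o(1)$.

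By \eqref{mart}, $\E\int|w|^5d\lambda_l$ is finite and does not depend on $l$. Hence $(\mu_*,\lambda_l)$ is tight, and $\Lambda(\lambda_l)$ and $\var(\lambda_l)$ are uniformly integrable. A subsequential limit $(\mu_*,\lambda_\infty)$ still satisfies \eqref{mart}. By \eqref{upper},
\[
\E\Lambda(\lambda_\infty)\ge mk\ge\E\Lambda(\mu_*).
\]
Lemma \ref{lev}(ii) now forces $\lambda_\infty=\mu_*$ almost surely. Therefore $\E\Lambda(\mu_*)=mk$ and $\E\var(\mu_*)=\lim_lmV_{t_l}(\gamma_l)\le mc_m$. Every subsequential limit thus has $\E\var(\mu_*)=mc_m$, and the lemma follows.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{main}:}
We may restrict attention to bounded estimators. A Poisson variable with mean $n\pm n^{2/3}$ falls on the other side of $n$ with probability at most $e^{-cn^{1/3}}=o(\sigma^2)$. Replacing $n$ by $n\pm n^{2/3}$ changes $\sigma$ by a factor $1+o(1)$. It is therefore enough to treat the Poisson model. Finiteness of $c_m$ is part of Lemma \ref{flat}. Positivity follows from $\E\Lambda(\mu_*)=mk$, since $\Lambda$ vanishes at point masses.

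\emph{Lower bound.} Use the prior $N(0,\gamma^{-1}I)$ and fix a node $v$. The posterior mean $\hat\theta_v$ has bounded fourth moment, so truncating it at a large level changes its risk arbitrarily little, uniformly in $n$. Applied to the simulated sample of Lemma \ref{sim}, the truncated rule is an estimator based on $O_v^t$, and its squared error is uniformly integrable. Hence $\liminf\E|\theta_v-\hat\theta_v|^2\ge V_t(\gamma)$.

The mean of the $j$th summand of $w_\theta$ has prior variance $1/(\gamma K)$. The Bayes risk of the centered component $g_j$ is therefore at least $\sigma^2(V_t(\gamma)-o(1))$. By orthogonality, that of $g$ is at least $m\sigma^2(V_t(\gamma)-o(1))$.

Under \textbf{A2}, the prior probability that $\sigma w_\theta\notin\G_K$ is at most $CKe^{-c/\sigma^2}=o(\sigma^4)$. By the Cauchy--Schwarz inequality, this event contributes $o(\sigma^2)$ to the average risk of a bounded estimator. Taking the supremum over $t$ and $\gamma$ gives both lower bounds.

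\emph{Upper bound.} Each $g\in\G_K$ has a representation with $|\theta|\le C\sqrt K/\sigma\le Cn$. The law of $\theta+\eta$ is then within $Cn^{-2}=o(\sigma^2)$ of $N(0,\tau^2I)$ in total variation. Up to this error, the function $\sigma(\hat w-w_\eta)-g$ has the law of $\sigma e$, where now $e=\hat w-w_\theta$ is the error function in the Bayes model.

Let $\bar e$ be $e$ truncated at $\pm1/\delta$, and let $b=\min\{1,1/p\}$. Log-concavity and Lemma \ref{tail} give
\[
P(\sigma|e(x)|>b)\le C\,\E\min\{\delta^4s(x)^4,1\}\le C\delta^4 .
\]
Neither truncation acts where $\sigma|e|\le b$. Thus, under a suitable coupling and uniformly in $g$,
\begin{equation}\label{err}
\E\|\hat g-g-\sigma\bar e\|^2=o(\sigma^2).
\end{equation}
By Jensen's inequality and Lemma \ref{flat},
\[
\E\|\bar e\|^2\le\int\E\min\{s(x)^2,\delta^{-2}\}\,dx\longrightarrow mc_m.
\]
This bounds the risk of $\hat g$. The law of $\bar e$ is invariant under permutations of the inputs, so each of its $m$ orthogonal components carries at most a fraction $1/m$ of $\E\|\bar e\|^2$. This bounds the risk of $\hat g_j$.\qed

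\medskip
\noindent\textbf{Proof of Theorem \ref{oracle}:}
By induction on $t$, the observation $O^t$ for $m+1$ inputs can be generated from the one for $m$ inputs. Indeed, apply the previous kernel to each mark and give each firm one more independent neighbor. Hence $c_m\le c_{m+1}$.

By Lemmas \ref{flat} and \ref{lev}(i) and log-concavity,
\[
mk=\E\Lambda(\mu_*)\le C\,\E\big[\var(\mu_*)^{3/4}\big]\le C(mc_m)^{3/4},
\]
with $C$ universal. This is the asserted lower bound on $c_m$.

It remains to prove that $c_2>c_1$, so let $m=2$. Subtracting the known neighbor terms turns $O^1$ into the one-input observation, which we call $O^\circ$. Thus $V_1(\gamma)$ is the one-input risk. Let $\rho$ denote the law of $\phi(U)\T\vartheta$ given $(O^1,U)$, with $U$ uniform on $[0,1]$. Lemma \ref{flat} for one input gives a sequence $\gamma_l$ along which $V_1(\gamma_l)\to c_1$ and $\rho$, after centering, converges in distribution to $\mu_*$. This limit has a density with positive probability, since it is log-concave and $\E\var(\mu_*)>0$.

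Construct $O^2$ and $O^\circ$ from the same $\vartheta$, $\zeta_a$ and $U_{a1}$, and let $\hat\vartheta^{(2)}$ and $\hat\vartheta^\circ$ be the corresponding posterior means. Since $O^2$ is generated from $O^\circ$ by independent randomization,
\begin{equation}\label{gap}
V_2(\gamma)-V_1(\gamma)=\E|\hat\vartheta^\circ-\hat\vartheta^{(2)}|^2 .
\end{equation}
Put $\chi(\zeta)=e^{-\zeta}$ and
\[
T=\sum_a\phi(U_{a1})\big\{\chi(\zeta_a)-\E[\chi(\zeta_a)\mid\vartheta,O^2]\big\}.
\]
Given $(\vartheta,O^2)$, the $\zeta_a$ are independent. The conditional law of $\zeta_a$ is that of $y_a-w$ with $w\sim q_0(y_a-w)\rho_a(dw)/Q_{\rho_a}(y_a)$. Here $y_a=z_a-\phi(U_{a1})\T\vartheta$, and $\rho_a$ is the copy of $\rho$ for the neighbor. It follows that
\[
\E(T\mid O^2)=0,\qquad\E|T|^2\le k\int\chi^2q_0<\infty.
\]
The sum of the norms of the terms of $T$ is also square integrable, so we may compute $\E[T\T\hat\vartheta^\circ]$ by Mecke's formula.

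Add a firm with inefficiency $\zeta$ at position $U_1$. This changes $\phi(U_1)\T\hat\vartheta^\circ$ by $-d_{\rho'}(W+\zeta)$, where $W=\phi(U_1)\T\vartheta$ has posterior $\rho'$ and $d_{\rho'}$ is as in Lemma \ref{lev}(v). The pair $(W,\rho')$ is independent of the posterior $\rho$ of the new firm's neighbor, and $\rho'$ has the same distribution as $\rho$. The value of $\hat\vartheta^\circ$ before the addition contributes nothing, because the terms of $T$ are centered. Writing the conditional covariance of $d_{\rho'}(W+\zeta)$ and $\chi(\zeta)$ with two independent copies, we get
\begin{align*}
-\E[T\T\hat\vartheta^\circ]=\E\int\frac{1}{2Q_\rho(y)}\iint_{w,w'<y}
&\big[d_{\rho'}(W+y-w)-d_{\rho'}(W+y-w')\big]\\
&\times\big[\chi(y-w)-\chi(y-w')\big]\\
&\times q_0(y-w)q_0(y-w')\,\rho(dw)\rho(dw')\,dy .
\end{align*}

Both $d_{\rho'}$ and $\chi$ are nonincreasing, so the integrand is nonnegative. The expression is unchanged by centering $\rho$ and $(W,\rho')$. Along a convergent sequence in $\mathcal P$, the functions $Q$ and $d$ converge locally uniformly on $\{Q>0\}$. By Fatou's lemma and the portmanteau theorem, the lower limit along $\gamma_l$ is therefore at least the same expression for two independent copies of $\mu_*$.

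That expression is positive. With positive probability both copies have densities, and then $d_{\rho'}$ is strictly decreasing and $w\ne w'$ almost surely. Since $\E[T\T\hat\vartheta^{(2)}]=0$, the Cauchy--Schwarz inequality and \eqref{gap} give $\liminf_l\{V_2(\gamma_l)-V_1(\gamma_l)\}>0$. Hence $c_2>c_1$.\qed

\medskip
\noindent\textbf{Proof of Theorem \ref{adapt}:}
We first show that $\|\bar e\|^2\to mc_m$ in probability in the Bayes model. Fix $t$, $\gamma$, $M>0$ and an integer $J$. Draw independent uniform points $x_1,\dots,x_J$. Their nodes are distinct with probability tending to one. The average $J^{-1}\sum_i\min\{e(x_i)^2,M\}$ differs from $\int\min\{e^2,M\}$ by at most $MJ^{-1/2}$ in $L^2$.

Apply the coupling in the proof of Lemma \ref{flat} to these $mJ$ nodes. Given the points, $\theta''$, the trees and the simulated sample, the $J$ terms are independent. Their conditional means are bounded below by independent copies of
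\[
\inf_{a\in\R}\int\min\{(w-a)^2,M\}\,\mu_{t,\gamma}(dw),
\]
whose expectation increases to $mV_t(\gamma)$ as $M\to\infty$.

Let $n$, $J$ and $M$ tend to infinity in this order, and take the supremum over $t$ and $\gamma$. We obtain $\|\bar e\|^2\ge mc_m-o_P(1)$. Since $\limsup\E\|\bar e\|^2\le mc_m$, convergence in probability follows. By \eqref{err}, the normalized loss for known $p$ converges in probability, uniformly in $g$ and over compact sets of $p$.

Now let $n_1=\lfloor an\rfloor$ with $a\in(0,1)$ fixed. Given the design, $\mathrm{RSS}/(n_1-r)$ has mean $3/(2p^2)$ and variance at most $C/(n_1-r)$. Since $r\le mkK=o(n)$, we have $\hat p-p=O_P(n^{-1/2})$ uniformly.

Condition on $\hat p=p'$, with $|p'-p|\le Mn^{-1/2}$. The chi-square divergence between the two Gamma laws is at most $C(p-p')^2$. The likelihood ratio of the Poisson sample in Step 2, for $(g,p)$ against $(g,p')$, thus has second moment at most $e^{CM^2}$. Convergence in probability under $(g,p')$ therefore carries over to $(g,p)$. The normalized loss tends to $(1-a)^{-4/3}mc_m$, uniformly. A diagonal choice of $a\to0$ finishes the proof.\qed

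\section*{Appendix B. The leverage functional}
\setcounter{lemma}{0}
\renewcommand{\thelemma}{B.\arabic{lemma}}

Let $W_1,\dots,W_m$ be independent with laws in $\mathcal P$, and let their sum $W$ have law $\mu$. The function $Q(z)=\E(z-W)_+^{1/2}$ is nondecreasing and locally absolutely continuous, with $Q'(z)=\frac12\E[(z-W)^{-1/2};W<z]$ almost everywhere. On $\{Q>0\}$, define
\[
d_j(z)=\frac{\E\big[(\E W_j-W_j)(z-W)_+^{1/2}\big]}{Q(z)},\qquad\Lambda^{(j)}=\int d_j\,dQ,\qquad d_\mu=\sum_{j=1}^md_j .
\]
The function $d_\mu$ depends only on $\mu$.

\begin{lemma}\label{lev}
The functionals $\Lambda_\delta$ and $\Lambda^{(j)}$ are translation invariant, and the following hold.
\begin{itemize}
\item[(i)] We have $d_j\ge0$, and $\Lambda^{(j)}$ is continuous on $\mathcal P^m$. For a universal $C$,
\[
\sum_j\Lambda^{(j)}=\Lambda(\mu)\le C\big(\E|W-\E W|^4\big)^{3/8}.
\]
\item[(ii)] Let $\lambda$ and $\mu$ be random laws with $\E(\lambda\mid\mu)=\mu$ and $\E\int w^4d\mu<\infty$. Then $\E\Lambda(\lambda)\le\E\Lambda(\mu)$, with equality only if $\lambda=\mu$ almost surely.
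\item[(iii)] If $\mu_n\to\mu$ in $\mathcal P$ and $\delta_n\to0$, then $\liminf\Lambda_{\delta_n}(\mu_n)\ge\Lambda(\mu)$.
\item[(iv)] If $\mu$ is log-concave with standard deviation $s$, then $\Lambda_\delta(\mu)\ge c\min\{s,1/\delta\}^{3/2}$.
\item[(v)] The function $d_\mu$ is nonincreasing on $\{Q>0\}$, and strictly decreasing there if $\mu$ has a density.
\end{itemize}
\end{lemma}

\begin{proof}
Translation invariance is immediate.

(i) The function $(z-W)_+^{1/2}$ is nonincreasing in $W_j$, so $d_j\ge0$. Center the $W_j$ and suppose that $\E W^4$ is bounded, which also bounds $\E W_j^4$.

For $z>0$, we have $|z^{1/2}-(z-w)_+^{1/2}|\le|w|z^{-1/2}$. For $z$ above a constant $A_0$, this gives $\frac12z^{1/2}\le Q(z)\le2z^{1/2}$ and $d_j(z)\le C/z$. For $z\le A_0$, the Cauchy--Schwarz inequality gives $d_j\le CQ^{-1/2}$. Consequently $\Lambda^{(j)}\le C$ and, for $A\ge A_0$ and small $\epsilon$,
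\[
\int_A^\infty d_j\,dQ\le CA^{-1/2},\qquad\int_{\{0<Q\le\epsilon\}}d_j\,dQ\le C\epsilon^{1/2}.
\]
Multiplying all $W_j$ by $a>0$ multiplies $\Lambda^{(j)}$ by $a^{3/2}$, which yields the moment bound. Applying it to the single summand $W$ makes the constant independent of $m$.

Along a convergent sequence in $\mathcal P^m$, the functions $Q$ and $d_jQ$ converge pointwise and are uniformly H\"older continuous, so they converge locally uniformly. The Stieltjes integrals of $d_j$ over compact intervals of $\{Q>0\}$ therefore converge. The last display controls the rest, and continuity follows.

Put $F(z)=\int_{-\infty}^zQ=\frac23\E(z-W)_+^{3/2}$. In \eqref{Lam}, write $w-w'=(z-w')-(z-w)$ and expand the square. This gives
\begin{equation}\label{ell}
\Lambda(\mu)=\int\ell,\qquad\ell=\frac{3FQ'}{2Q}-\frac Q2,\qquad\text{while}\qquad d_\mu=\frac{3F}{2Q}-z+\E W .
\end{equation}
For centered $W$, integration by parts yields
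\[
\int_{-\infty}^A(\ell-d_\mu Q')=AQ(A)-\tfrac32F(A)=\E\big[W(A-W)_+^{1/2}\big]=O(A^{-1/2}).
\]
Thus $\Lambda(\mu)=\sum_j\Lambda^{(j)}$.

(ii) Let $\mu$ have mean $\bar w$. On left half-lines, the Cauchy--Schwarz inequality gives $F\le CQ^{1/2}$, so $F\ln Q\to0$ at the left end of $\{Q>0\}$. Integrating \eqref{ell} by parts,
\[
\int_{-\infty}^A\ell=-\frac32\int_{-\infty}^AQ\ln Q+\frac32F(A)\ln Q(A)-\frac12F(A).
\]
Second-order expansions give
\[
Q(A)=(A-\bar w)^{1/2}+O(A^{-3/2}),\qquad F(A)=\tfrac23(A-\bar w)^{3/2}+O(A^{-1/2}).
\]
The boundary terms therefore equal $\beta(A-\bar w)+o(1)$, where $\beta(y)=y^{3/2}(\frac12\ln y-\frac13)$. Since $\beta''(y)\to0$ as $y\to\infty$,
\[
\Lambda(\mu)=\lim_{A\to\infty}\Big\{-\frac32\int_{-\infty}^AQ\ln Q+\beta(A)-\beta'(A)\bar w\Big\}.
\]
Both $Q$ and $\bar w$ are linear in $\mu$. For $\mu=a\mu_1+(1-a)\mu_2$ with $0<a<1$, it follows that
\[
\Lambda(\mu)-a\Lambda(\mu_1)-(1-a)\Lambda(\mu_2)
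=\frac32\int\big\{aQ_{\mu_1}\ln Q_{\mu_1}+(1-a)Q_{\mu_2}\ln Q_{\mu_2}-Q_\mu\ln Q_\mu\big\}.
\]
This is positive unless $Q_{\mu_1}=Q_{\mu_2}$. Convolving $Q$ with $u^{-1/2}\mathbf 1_{u>0}$ gives a multiple of $\E(z-W)_+$, which determines $\mu$. Hence $\Lambda$ is strictly concave.

For random laws, condition on $\mu$ and approximate $\lambda$ by its conditional means along refining finite partitions that generate it. By concavity, the mean of $\Lambda$ does not increase along the sequence. Unless $\lambda$ is constant, the first partition can be chosen so that it strictly decreases. Martingale convergence, continuity and Fatou's lemma give the claim.

(iii) Fix $z$ with $Q_\mu(z)>0$. The function $Q_{\delta_n}(z)$ for $\mu_n$ is at most $Q_{\mu_n}(z)$, which tends to $Q_\mu(z)$. In the numerator of \eqref{Lam}, replacing $\delta_n$ by a fixed $\delta>0$ eventually gives a lower bound. Its integrand is nonnegative and lower semicontinuous in $(w,w')$. Apply the portmanteau theorem, let $\delta\downarrow0$, and use Fatou's lemma in $z$.

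(iv) Assume that $s>0$, center $\mu$, and put $a=(b_0/4)\min\{s,1/\delta\}$. Restrict \eqref{Lam} to
\[
0\le z\le b_0s,\qquad a\le z-w\le2a,\qquad3a\le z-w'\le4a.
\]
The density of $\mu$ is at least $b_0/s$ at $w$ and $w'$, so the double integral is at least $ca(a/s)^2$. If $s\le1/\delta$, then $Q_\delta(z)\le Cs^{1/2}$. Otherwise $Q_\delta(z)\le s^{-1}\int q_\delta\le C\delta^{-3/2}/s$. In both cases $Q_\delta(z)\le Ca^{3/2}/s$. Integrating over $z$ gives $\Lambda_\delta(\mu)\ge ca^{3/2}$.

(v) By \eqref{ell}, $d_\mu'=-\ell/Q$ almost everywhere on $\{Q>0\}$. By \eqref{Lam}, $\ell$ is nonnegative there, and it is positive if $\mu$ has a density.
\end{proof}

\end{document}
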